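# Regret of Age of Information Bandits for Partially Coupled Sources under Non-stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Age of Information (AoI) regret under drifting channels has been studied when each source has its own channel and when every source may use every channel. We ask what determines the regret when each source may use an arbitrary subset of the channels. The answer is an effective number of channels $\kappa$, computed from the most balanced way of spreading the sources over the channels. With $M$ sources, service rates at least $p$, variation budget $V_T$ and horizon $T$, a scheduler that restarts each channel at its own pace has regret $O(M^2p^{-5/3}(\kappa V_T)^{1/3}T^{2/3})$ against the exactly optimal oracle. If every source has at least two channels, we prove a lower bound that matches up to a polylogarithmic factor in the largest subset size, and up to an absolute constant for regular access patterns. For fully coupled systems, the upper bound replaces the exponential dependence on $M$ in the best previous bound by $M^{7/3}$.

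**Index Terms**—Scheduling, Age of Information, multi-armed bandit, access graph, non-stationary channel.

## I. INTRODUCTION

The Age of Information (AoI) of a source is the age of its newest packet at the destination. When several sources share unreliable channels, a scheduler must decide whose information to refresh and over which channel. For known service rates and one channel per source, Max-Weight and index policies with approximation guarantees were given in [1].

Unknown service rates turn scheduling into a bandit problem. AoI regret under stationary channels was analyzed for one source in [2] and for several sources in [3]. Abruptly switching channels were treated in [4]. Wang, Zhang, Cheng and Zhao [5] adopted the variation budget of [6] and distinguished two multi-source systems. In a *decoupled* system, each of $M$ sources may use any of $K$ channels. In a *coupled* system, each source is tied to its own channel.

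The strongest bounds we know for these systems are in the extended version [7]. For decoupled systems, it determines the regret as $M^2(KV_T)^{1/3}T^{2/3}$ up to logarithmic factors. For coupled systems, it proves the upper bound
$$O\big(p^{-M}M^{7/3}Q\,(1+\log (MT))\,V_T^{1/3}T^{2/3}\big),$$
where the age cap $Q$ is itself exponential in $M$.

A sensor typically supports some frequency bands and not others, so many networks lie between these two systems. We ask how the regret depends on the pattern of access. Overlapping action sets were studied for stationary reward bandits in [8], [9], where groups arrive exogenously and the objective is fairness among them. Here the scheduler also chooses the source. The Max-Age rule is no longer optimal, and the oracle solves a Markov decision process (MDP) on an unbounded $M$-dimensional state space.

We make three contributions.

- We show that the relative value function of this MDP is Lipschitz with constant $50M/p$. Estimation errors can therefore be converted into AoI without any bound on the number of states or the mixing time.
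- We define an effective number of channels $\kappa\in[1,K]$ and prove the upper bound $O(M^2p^{-5/3}(\kappa V_T)^{1/3}T^{2/3})$ for every access pattern. This removes the logarithmic factors from the decoupled bound of [7], and both the exponential and the logarithmic factors from its coupled bound.
- When each source has between $2$ and $d$ channels, we prove a lower bound within a factor $O(\log^{4/3}(2d))$ of the upper bound. The factor is an absolute constant for regular access patterns.

Section II gives the model. Section III analyzes scheduling with known rates, and Section IV proves the regret bounds. Section V gives examples, and Section VI concludes.

## II. SYSTEM MODEL

### A. Source Model

There are $M$ sources, each with a fresh packet in every slot. In slot $t$, the scheduler picks one source $m_t$ and one channel $k_t$, and observes whether the transmission succeeds. Ages start at $h_m(1)=1$. If source $m$ is delivered in slot $t$, then $h_m(t+1)=1$. Otherwise $h_m(t+1)=h_m(t)+1$. We write $|h|=\sum_m h_m$.

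### B. Drifting Channel Model

A transmission on channel $k\in[K]$ in slot $t$ succeeds with probability $\mu_k(t)$, independently of the past. The rates are fixed in advance and unknown to the scheduler.

**Assumption 1.** All rates lie in $[p,1]$, where $p>0$, and
$$\sum_{t=1}^{T-1}\max_k|\mu_k(t+1)-\mu_k(t)|\le V_T .$$

### C. Partial Coupling of Sources and Channels

Source $m$ may use a nonempty set $\mathcal K_m\subseteq[K]$, and every channel belongs to some $\mathcal K_m$. These sets define a bipartite *access graph*. A complete graph gives the decoupled system, and a perfect matching gives the coupled system. Let $d=\max_m|\mathcal K_m|$. We call the graph *regular* if, within each connected component, all sources have equal degree and all channels have equal degree.

Suppose that each source receives a share $1/M$ of the slots and splits it according to a probability vector $f_m$ supported on $\mathcal K_m$. Channel $k$ then has load $x_k=\frac1M\sum_m f_{mk}$. Define
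$$\Gamma=\max_f\sum_{k=1}^K x_k^{2/3},\qquad \kappa=\Gamma^3. \tag{1}$$
We call $\kappa$ the *effective number of channels*. By concavity, $1\le\kappa\le K$, and $\kappa=K$ exactly when the loads can be made equal.

### D. Performance Metrics

The oracle knows all rates, including future ones, but not future transmission outcomes. It minimizes the expected total AoI subject to the access graph. With $h^*$ denoting its ages, the regret of a policy $\pi$ is
$$R^\pi(T)=\mathbb E\sum_{t=1}^T|h^\pi(t)|-\mathbb E\sum_{t=1}^T|h^*(t)|.$$

### E. Problem Formulation

The scheduler knows the graph, $p$, $T$ and $V_T$, and seeks the smallest worst-case regret under Assumption 1.

**Assumption 2.** $\min\{V_T,\,T/V_T\}\ge(2MK/p)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

For the budgets $V_T=T^\alpha/K$ of [5], with $0<\alpha<1$, this holds once $T$ is polynomially large.

The letters $c,C,C'$ denote positive absolute constants that may change between lines. The notation $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $M,K,1/p$. We use Assumption 2 only to make quantities of the form $O^*(1/V_T)$ or $O^*((V_T/T)^a)$, with fixed $a>0$, as small as needed.

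## III. SOURCE SCHEDULING FOR KNOWN SERVICE RATES

We first study the MDP in which source $m$ has a constant success probability $\nu_m$. We then bound what happens when the true probabilities differ from $\nu$.

### A. Relative Value Function

States are vectors $h\in\mathbb Z_{\ge0}^M$. A failure leads to $h+\mathbf 1$, and a delivery of $m$ leads to $h+\mathbf 1-h_m\mathbf e_m$. For a function $W$ on states, put
$$D_m(h)=W(h+\mathbf 1)-W(h+\mathbf 1-h_m\mathbf e_m),\qquad P(h)=\max_m\nu_mD_m(h).$$
Throughout the paper, $A=50M/p$.

**Lemma 1.** *For every $\nu\in[p,1]^M$, there are $g=g(\nu)\in[0,M^2/p]$ and a function $W$ with $W(0)=0$ such that, for all $h$, all $j$ and all nonempty $J\subseteq[M]$,*
$$g+W(h)=|h|+W(h+\mathbf 1)-P(h), \tag{2}$$
$$0\le W(h+\mathbf e_j)-W(h)\le A, \tag{3}$$
$$\max_{j\in J}D_j(h)\ge\frac{|J|}{2\max_m\nu_m}\min_{j\in J}h_j. \tag{4}$$

The slopes of the value function are waiting times. The proof bounds the largest waiting time by half of itself plus $25M/p$.

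*Proof.* Let $B=M/p$ and fix a discount factor $\delta\in[1-\frac1{2B},1)$. Let $W_\delta$ be the optimal discounted cost, with slots numbered from $0$. Until the last step, $D_m$ and $P$ are formed from $W_\delta$.

Costs are nonnegative and there are finitely many actions. Hence Bellman's equation holds, and a stationary policy attaining its minimum is optimal [10, Ch. 4]. Fix such a policy. Choosing sources uniformly at random gives $\mathbb E h_m(t)\le(1-1/B)^th_m+B$, so
$$0\le(1-\delta)W_\delta(h)\le|h|/2+MB. \tag{5}$$

*Step 1: Slopes.* Run the optimal policy from $h$. Let $\omega_j(h)$ be the expected discounted number of slots up to and including the first delivery of $j$. Put $\bar\omega=\sup_{h,j}\omega_j(h)$, which lies in $[1,1/(1-\delta)]$.

Starting from $h'$, we may copy the decisions made from $h$. The two ages of source $j$ differ by $h'_j-h_j$ until its first delivery and agree afterwards. Therefore
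$$W_\delta(h')\le W_\delta(h)+\sum_j\omega_j(h)(h_j'-h_j).$$
It follows that
$$0\le W_\delta(h+\mathbf e_j)-W_\delta(h)\le\bar\omega,\qquad h_j\,\omega_j(h+\mathbf 1)\le D_j(h)\le h_j\bar\omega. \tag{6}$$
Bellman's equation reads
$$\delta P(h)=|h|+\delta\big(W_\delta(h+\mathbf 1)-W_\delta(h)\big)-(1-\delta)W_\delta(h).$$
With (5), (6) and $\delta\ge1/2$, this gives
$$|h|/2-MB\le P(h)\le2|h|+M\bar\omega. \tag{7}$$

*Step 2: The total age falls quickly.* Let $\theta$ be the first slot with $|h(\theta)|\le M(2B+4\bar\omega)$. Before $\theta$, (6) and (7) show that the selected source satisfies $\nu_mh_m\ge2M$. Successive deliveries of $m$ before $\theta$ are thus at least $2M/\nu_m$ slots apart.

Put $\theta_n=\min\{\theta,n\}$. Source $m$ has at most $1+\nu_m\theta_n/(2M)$ deliveries before $\theta_n$. Its expected number of transmissions before $\theta_n$ is therefore at most $1/p+\mathbb E\theta_n/(2M)$. Summing over $m$ gives $\mathbb E\theta_n\le B+\mathbb E\theta_n/2$. Hence $\mathbb E\theta\le2B$ from every initial state.

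*Step 3: Bounding $\bar\omega$.* Let $a=\lceil18B\rceil$ and $y=h(\theta+a+1)-\mathbf 1$. Then $y\ge0$ and $|y|\le M(2B+4\bar\omega+a)$. If $j$ has not been delivered before slot $\theta+a+1$, then $y_j\ge a$. In that case (6) and (7) give
$$\omega_j(y+\mathbf 1)\le\frac{P(y)}{pa}\le\frac{B(4B+9\bar\omega+2a)}{a}\le\frac{\bar\omega}2+\frac{20B}9 .$$
By the Markov property,
$$\omega_j(h)\le\mathbb E\theta+a+1+\frac{\bar\omega}2+\frac{20B}9\le25B+\frac{\bar\omega}2 .$$
Taking the supremum yields $\bar\omega\le A$.

*Step 4: Vanishing discount.* By (5) and (6), along some sequence $\delta\uparrow1$, the functions $W_\delta-W_\delta(0)$ converge pointwise to a function $W$, and $(1-\delta)W_\delta(0)$ converges to some $g\in[0,MB]$. This proves (2) and (3).

At most $t\max_m\nu_m$ deliveries are expected in $t$ slots, so
$$\sum_{j\in J}\omega_j(h+\mathbf 1)\ge\sum_{t\ge0}\delta^t\big(|J|-t\max_m\nu_m\big)^+.$$
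The limit of the right side is at least $|J|^2/(2\max_m\nu_m)$. Together with (6), this proves (4). ∎

Fix one pair $(g,W)$ for each $\nu$. The *$\nu$-rule* selects a source maximizing $\nu_mD_m(h)$. By (3), $0\le W(h)\le A|h|$ and $0\le D_m(h)\le Ah_m$.

### B. AoI over an Interval

Consider $n$ consecutive slots, condition on the past, and let $h$ be the initial age vector. Let $H_m$ be the expected sum of the ages of source $m$ in these slots. Define the *excess AoI* relative to $\nu$ as
$$r=\sum_mH_m-(n-A)g(\nu).$$
Also let $\Delta_t=P(h(t))-\mu_{k_t}(t)D_{m_t}(h(t))$, which measures the loss caused by the decision in slot $t$.

**Lemma 2.**

*(a) If the $\nu$-rule is used and every transmission of $m$ succeeds with probability at least $\lambda_m\ge p$, then*
$$r\le An\sum_m(\nu_m/\lambda_m-1)^++O^*(|h|).$$

*(b) Under any policy, if every transmission of $m$ succeeds with probability at most $\nu_m$, then*
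$$r\ge\sum_m(H_m-An)^+\ge0 .$$
*Moreover, $\Delta_t\ge0$, and $\mathbb E\sum_t\Delta_t\le2r+O^*(1)$ if $n\ge A$.*

*(c) For $\lambda,\nu\in[p,1]^M$, we have $g(\lambda)\le g(\nu)+A\sum_m(\nu_m/\lambda_m-1)^+$.*

*(d) Suppose that in every slot from slot 1 on, the source is chosen uniformly at random or by some $\nu$-rule, where $\nu$ may depend on the past. Then $\mathbb E|h(t)|=O^*(1)$ for all $t$.*

*Proof.* By (2), a transmission of $m$ with success probability $\mu$ changes $W$ in expectation by
$$g-|h|+P(h)-\mu D_m(h). \tag{8}$$

(a) Put $u_m=(\nu_m/\lambda_m-1)^+$ and $\Phi(h)=W(h)+A\sum_mu_mh_m$. Under the $\nu$-rule,
$$P-\mu D_m=(\nu_m-\mu)D_m\le Au_m\mu h_m.$$
The second term of $\Phi$ has drift $A\sum_ju_j-Au_m\mu h_m$. Thus $\Phi$ has drift at most $g-|h|+A\sum_ju_j$. Sum over the slots and use $0\le\Phi(h)\le A|h|/p$.

(b) Fix $J\subseteq[M]$ and let $g'=g-A|J|$. Number the slots from $0$. Let $\tilde h(i)$ be $h(i)$ with the coordinates in $J$ set to zero, and let $z_i=\mathbb E|\tilde h(i)|$.

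The vector $\tilde h(i+1)$ arises from $\tilde h(i)$ by one MDP transition, followed by lowering the coordinates in $J$ from $1$ to $0$. By (3) and (8), $\mathbb EW(\tilde h)$ increases in slot $i$ by at least $g'-z_i$. Hence the deficit $s_i=\sum_{t<i}(g'-z_t)$ satisfies $s_i\le\mathbb EW(\tilde h(i))\le Az_i$. This gives
$$s_{i+1}\le(1-1/A)s_i+g,$$
and so $s_n\le Ag$. Rearranging gives $\sum_{m\in J}(H_m-An)\le r$. Maximizing over $J$ proves the first claim.

The inequality $\Delta_t\ge0$ follows from the definition of $P$. By (8), $\mathbb E\sum_t\Delta_t\le r+A\,\mathbb E|h(n)|$. Let $a=\lceil A\rceil$. The first claim, applied to the first $n-a$ slots, shows that the last $a$ slots have expected total age at most $r+ag$. For each such slot $t$, we have $|h(n)|\le|h(t)|+Ma$. Hence $a\,\mathbb E|h(n)|\le r+ag+Ma^2$, as required.

(c) Run the $\nu$-rule with true probabilities $\lambda$. Apply (a) relative to $\nu$ and (b) relative to $\lambda$, divide by $n$, and let $n\to\infty$.

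(d) Under a $\nu$-rule, (2) and (3) give $Ah_{m_t}\ge P(h)\ge|h|-M^2/p$. A uniform choice satisfies the resulting bound on $h_{m_t}$ in expectation. Thus $\mathbb E|h(t+1)|\le(1-p/A)\mathbb E|h(t)|+2M$. ∎

We need one more observation. If source $m$ has $S_m$ deliveries in the interval, its ages form at most $S_m+1$ increasing runs. A run of length $X$ contributes at least $X^2/2$. By Cauchy–Schwarz, applied first to the runs and then to the expectation,
$$n^2\le2(S_m+1)\sum_th_m(t),\qquad n^2\le2(\mathbb ES_m+1)H_m. \tag{9}$$

## IV. SOURCE AND CHANNEL SCHEDULING FOR PARTIALLY COUPLED SYSTEMS

We assign a time scale to each channel. The same scales are used in the hard instance and in the algorithm.

### A. Channel Time Scales

Fix a maximizer $f$ of (1), with loads $x$. By strict concavity, $f_{mk}>0$ only if $k$ has the smallest load in $\mathcal K_m$. Otherwise, moving some mass to a less loaded channel would increase the objective. Such balanced vectors are the lexicographically optimal bases of [11].

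Every source puts mass at least $1/d$ on one of its least loaded channels, so $x_k\ge1/(Md)$ for all $k$. Let $w_k$ be the power of two with
$$x_k^{-1/3}\le w_k<2x_k^{-1/3}.$$
Then $1\le w_k=O^*(1)$. Put $\bar w_m=\max_{k\in\mathcal K_m}w_k$ and $\mathcal K'_m=\{k\in\mathcal K_m:w_k=\bar w_m\}$. Since $f_m$ is supported on $\mathcal K_m'$,
$$\Gamma\le\frac1M\sum_m\bar w_m=\sum_kx_kw_k\le2\Gamma,\qquad\sum_kw_k^{-2}\le\Gamma. \tag{10}$$

Let $\ell=1$ for regular graphs, and $\ell=1+\lfloor\log_2d\rfloor$ otherwise. The next lemma gives probabilities with which to perturb the channels, so that many sources see exactly one perturbed channel in $\mathcal K'_m$. Its dyadic grouping is familiar from the unique coverage problem [12].

**Lemma 3.** *There are $\mathcal S\subseteq[M]$ and $\beta_k\in[0,\frac14]$ such that $\sum_{k\in\mathcal K'_m}\beta_k\le\frac14$ for all $m\in\mathcal S$, and the numbers $y_k=\frac{\beta_k}{M}|\{m\in\mathcal S:k\in\mathcal K_m'\}|$ satisfy*
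$$y_k\le x_k,\qquad Y:=\sum_kw_ky_k\ge\frac{\Gamma}{16\ell}.$$

*Proof.* In a regular graph, $x$ is constant on each component. Take $\mathcal S=[M]$ and $\beta_k=1/(4|\mathcal K_m|)$ for any neighbor $m$ of $k$. Then $y_k=x_k/4$.

In general, raise weights $z_{mk}$ on the edges with $k\in\mathcal K_m'$ from zero at unit speed. Call source $m$ saturated when its edges have total weight $1$, and channel $k$ saturated when its edges have total weight $Mx_k$. An edge stops growing when either endpoint is saturated, which happens by time $1$. Let $a_m$ and $b_k$ be the saturation times, set to $1$ for vertices that never saturate. Then $z_{mk}=\min\{a_m,b_k\}$ and $1/d\le a_m\le1$.

Every edge has a saturated endpoint, so
$$M\Gamma\le\sum_{m,k}f_{mk}w_k\le\sum_{m\text{ saturated}}\bar w_m+\sum_{k\text{ saturated}}Mx_kw_k\le2\sum_{m,k}z_{mk}w_k .$$
Split the sources into $\ell$ classes of the form $a\le a_m<2a$. Some class $\mathcal S$ contributes at least $M\Gamma/(2\ell)$ to $\sum z_{mk}w_k$. For this class, set $\beta_k=\min\{a,b_k\}/4$. On its edges, $z_{mk}/8\le\beta_k\le z_{mk}/4$, which gives all the claims. ∎

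### B. Lower Bound for AoI Regret

**Theorem 1.** *Suppose that $p\le1/2$, that $|\mathcal K_m|\ge2$ for all $m$, and that Assumption 2 holds. For every policy $\pi$, there are rates satisfying Assumption 1 for which*
$$R^\pi(T)\ge c\,\ell^{-4/3}M^2p^{-5/3}(\kappa V_T)^{1/3}T^{2/3}.$$

We use the change-of-measure method of [6], [13]. The additional difficulty is that the policy controls how often each source is served. It could avoid a source whose channels are hard to learn, or serve it often to learn them faster. Step 3 rules out both.

*Proof. Step 1: The instance.* For a small absolute constant $\eta$ chosen below, put
$$q=\frac{3p}2,\qquad\varepsilon=\eta\Big(\frac{V_T}{p^2\ell T}\Big)^{1/3},\qquad\tau=\Big\lceil\frac{q\varepsilon T}{V_T}\Big\rceil .$$
Then $\eta^3/\ell\le p\varepsilon^2\tau\le2\eta^3/\ell$. Use $n$ frames of $\tau$ slots, where $n$ is the largest multiple of $4\max_kw_k$ with $n\tau\le T$. Keep the rates frozen in the remaining $O^*(\tau)$ slots. We have $n\tau\ge T/2$.

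For channel $k$, group the frames into blocks of $4w_k$. Independently for each channel and block, draw a sign $\sigma$. It equals $+1$ and $-1$ with probability $\beta_k$ each, and $0$ otherwise. In frame $i=0,\dots,4w_k-1$ of the block, set
$$\mu_k=q\big(1+\sigma\varepsilon\min\{i,\,w_k,\,4w_k-i\}\big).$$
Call the frames with $w_k\le i<3w_k$ *active* for $k$. All rates lie in $[p,8p/5]$. Each rate changes by at most $q\varepsilon$ between frames, so the total variation is at most $nq\varepsilon\le V_T$.

From now on, expectations include the signs unless stated otherwise. In each frame, take $\nu_m=\max_{k\in\mathcal K_m}\mu_k$. Let $r_j\ge0$ be the expected excess AoI of $\pi$ in frame $j$, and put $\rho=\sum_jr_j$.

The oracle may use the best channels and the $\nu$-rule in every frame. Lemma 2(a) and (d) therefore give $\mathbb ER^\pi(T)\ge\rho-O^*(n+\tau)$. Since $n=O^*(\varepsilon^2T)$ and $\tau=O^*(\varepsilon T/V_T)$, it suffices to prove
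$$\rho\ge c\,\ell^{-1}\Gamma M^2\varepsilon T/p. \tag{11}$$
We may assume that $\rho\le\Gamma M^2\varepsilon T/p$. By Lemma 2(b),
$$\mathbb E\sum_{t\le n\tau}\Delta_t\le2\rho+O^*(n)=O^*(\varepsilon T). \tag{12}$$

*Step 2: Most slots are valuable.* Let $\gamma=10^{-9}$. Call a slot *good* if at least $M/2$ sources have age greater than $\gamma M/p$. By (4), in a good slot,
$$P(h)\ge P_*:=\frac{\gamma M^2}{8p}.$$
If a slot $t>\gamma M/p$ is bad, the preceding $\lfloor\gamma M/p\rfloor$ slots contain at least $u=\lfloor M/2\rfloor+1$ successes. This has probability at most
$$\frac{(2\gamma M)^u}{u!}\le(4e\gamma)^u\le\frac{8e\gamma}M .$$
Each frame thus has at most $22\gamma\tau/M$ bad slots in expectation.

*Step 3: Every source receives a share of order $1/M$.* Let $N_m$ be the number of good slots of frame $j$ in which $m$ is selected. Put $n_1=\lceil\tau/(10^6M)\rceil$. We claim that
$$\Pr(N_m<n_1)\le\tfrac18+r_j/\tau. \tag{13}$$
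By Lemma 2(b) and Markov's inequality, the ages of $m$ in the frame sum to more than $40A\tau$ with probability at most $1/40+r_j/\tau$. Otherwise, (9) gives $S_m\ge p\tau/(5000M)$.

The first $2n_1$ transmissions of $m$ in the frame have at most $4pn_1$ successes in expectation. They therefore contain $p\tau/(5000M)$ or more successes with probability at most $1/40$. Finally, the frame has more than $n_1$ bad slots with probability at most $1/40$. Outside these three events, $N_m\ge n_1$. This proves (13).

For an upper bound, divide the transmissions of $m$ over all frames into three types.

- Those in bad slots number at most $22\gamma T/M$ in expectation.
- Those in good slots with $h_m\le P_*/(4pA)=\gamma M/(1600p)$ have $\Delta_t\ge P_*/2$. By (12), they number $O^*(\varepsilon T)$ in expectation.
- The rest produce at most $1600pT/(\gamma M)$ deliveries, since the ages of $m$ at its deliveries sum to at most $T$. They number at most $1600T/(\gamma M)$ in expectation.

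Each source is thus selected at most $CT/M$ times in expectation. Let $Q_k$ count the uses of channel $k$ over all frames. By (10),
$$\sum_kw_k\,\mathbb EQ_k\le C\Gamma T, \tag{14}$$
where $C$ does not depend on $\eta$.

*Step 4: Testing one sign.* Fix $m\in\mathcal S$, a channel $k\in\mathcal K'_m$, and a frame $j$ that is active for $k$. Let $\sigma$ be the current sign of $k$. Let $F$ be the event that all other channels of $\mathcal K_m'$ have current sign zero. By Lemma 3, $\Pr(F)\ge1/2$.

On $F$, every other channel of $\mathcal K_m$ has rate within $q\varepsilon w_k/2$ of $q$, and at least one such channel exists. Call a transmission of $m$ *wrong* if it avoids $k$ when $\sigma=+1$, or uses $k$ when $\sigma=-1$. On $F$, a wrong transmission in a good slot has
$$\Delta_t\ge(1-\mu_{k_t}/\nu_m)P(h)\ge\varepsilon w_kP_*/4.$$

Let $N_{mk}$ count the slots among the $N_m$ that use $k$. Write $\mathbb E_+,\mathbb E_0,\mathbb E_-$ for expectations given all other signs and the indicated value of $\sigma$. Define
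$$X_{jmk}=\mathbb E\Big[\mathbb I_F\big(\mathbb E_+[N_m-N_{mk}]+\mathbb E_-[N_{mk}]\big)\Big].$$
For fixed $j$ and $m$, the events $F\cap\{\sigma=\pm1\}$ are disjoint over channels and signs. Therefore
$$\mathbb E\sum_{t\le n\tau}\Delta_t\ge\frac{\varepsilon P_*}4\sum_{j,m,k}w_k\beta_kX_{jmk}. \tag{15}$$

Let $Q$ count the uses of $k$ in its current block. We have $\mathrm{kl}(q,\mu)\le(q-\mu)^2/(\mu(1-\mu))$. By the chain rule, the relative entropy of the run under $\sigma=0$, with respect to the run under either nonzero sign, is at most $12p\varepsilon^2w_k^2\,\mathbb E_0Q$. By Pinsker's inequality, the two total variation distances sum to at most
$$2\sqrt{6p\varepsilon^2w_k^2\,\mathbb E_0Q}\le\tfrac18+48p\varepsilon^2w_k^2\,\mathbb E_0Q .$$
Also,
$$\min\{N_m-N_{mk},n_1\}+\min\{N_{mk},n_1\}\ge n_1\mathbb I(N_m\ge n_1).$$
Transfer both truncated counts to the law $\sigma=0$, and average over the other signs. Conditioning on $\sigma=0$ at most doubles the expectation of a nonnegative variable. Using (13), we obtain
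$$X_{jmk}\ge n_1\Big(\tfrac18-\frac{2r_j}\tau-96p\varepsilon^2w_k^2\,\mathbb EQ\Big).$$

*Step 5: Summation.* Half of all frames are active for $k$, namely $2w_k$ in each block. Hence
$$\sum_{j,m,k}w_k\beta_kX_{jmk}\ge n_1M\Big(\frac{nY}{16}-\frac{2Y\rho}\tau-192p\varepsilon^2\sum_ky_kw_k^4\,\mathbb EQ_k\Big).$$
The second term in parentheses is $O^*(\varepsilon)nY\le nY/64$. Since $y_kw_k^3\le8$, (14) and Lemma 3 bound the third by $Cp\varepsilon^2\Gamma T\le C'\eta^3nY$. Choose $\eta$ so that this is at most $nY/64$.

The whole sum is then at least $n_1MnY/32\ge cT\Gamma/\ell$. Combining this with (12) and (15) proves (11). Some realization of the signs has regret at least the average. ∎

### C. Balanced Restart UCB Algorithm and AoI Regret Upper Bound

Algorithm 1 combines restarts [6] with optimistic planning [14], as does the coupled scheduler of [7]. Its distinctive feature is that channel $k$ restarts every $w_k$ frames, so a channel that can receive only a small load keeps its samples longer. The bonus avoids a factor $\log T$, in the spirit of MOSS [15].

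---

**Algorithm 1** Balanced Restart UCB

**Input:** access graph, $p$, $T$, $V_T$

**Output:** source-channel scheduling decisions

Set $\varepsilon=(V_T/(p^2T))^{1/3}$, $s=\lceil\varepsilon^{-5/6}\rceil$ and $L=\lceil\varepsilon^{-17/16}\rceil$.

Set $\varepsilon_k=w_k\varepsilon$ and $b_{k,n}=\max\{\varepsilon_k,\ \varepsilon_k^{-1/2}n^{-3/4}\}$.

For frames $j=0,1,\dots$, until slot $T$:

1. For every $k$ such that $w_k$ divides $j$, erase the samples of $k$. This opens a new *window* of $k$.
2. For $s$ probing slots, select a uniformly random source and a uniformly random channel of that source.
3. Run $\lceil1/(p\varepsilon^2L)\rceil$ *batches* of $L$ slots. In each batch:
   - At the start, let the *level* $n$ of channel $k$ be the largest power of two not exceeding its number of successes in the window. Let $N$ count its uses in the window up to its $n$th success.
   - Let $U_k$ be the projection of $(1+b_{k,n})n/N$ onto $[p,1]$. If $k$ has no success, let $U_k=1$.
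   - For each source, fix $k(m)\in\arg\max_{k\in\mathcal K_m}U_k$ and $\hat\nu_m=U_{k(m)}$.
   - In each slot, select a source $m$ by the $\hat\nu$-rule and transmit on $k(m)$.

---

**Theorem 2.** *Under Assumptions 1 and 2, for every access graph, Algorithm 1 satisfies*
$$R^\pi(T)\le C\,M^2p^{-5/3}(\kappa V_T)^{1/3}T^{2/3}.$$

An overestimated channel is corrected only when its sources are served. We show that sources served too rarely can account for at most half of the excess AoI.

*Proof.* We must show that $R^\pi(T)\le CAM\Gamma\varepsilon T$. The frame length $\tau$ satisfies $1\le p\varepsilon^2\tau\le2$. All sums over $n$ below run over powers of two.

*Step 1: Estimation errors.* Fix a channel $k$ and one of its windows. Let $\mu_k^-$ and $\mu_k^+$ be its smallest and largest rates in that window. For a batch in the window, define
$$\phi_k=(U_k/\mu_k^+-1)^+,\qquad\psi_k=(\mu_k^-/U_k-1)^+ .$$

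Generate the outcomes from an i.i.d. uniform sequence: the $i$th use succeeds when the $i$th variable is at most the current rate. Let $N_n^\pm$ be the number of variables needed to see $n$ values at most $\mu_k^\pm$. At level $n$, we have $N_n^+\le N\le N_n^-$.

The variable $Z_n^\pm=\mu_k^\pm N_n^\pm/n-1$ is an average of $n$ independent centered and scaled geometric variables. Each has variance at most $1$ and fourth moment at most $9$. Thus $\mathbb E(Z_n^\pm)^4\le9/n^2$, and for $b>0$,
$$\mathbb E|Z_n^\pm|\le n^{-1/2},\qquad\mathbb E(|Z_n^\pm|-b)^+\le9n^{-2}b^{-3}. \tag{16}$$
At level $n$, the definition of $U_k$ gives
$$\psi_k\le(Z_n^--b_{k,n})^+,\qquad\min\{\phi_k,1\}\le2(b_{k,n}+|Z_n^+|). \tag{17}$$
For the second inequality, use $\phi_k\le\big(\frac{1+b_{k,n}}{1+Z_n^+}-1\big)^+$ if $Z_n^+\ge-1/2$. It is immediate otherwise.

Summing over levels and splitting at $n=\varepsilon_k^{-2}$, we obtain for every batch
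$$\mathbb E\psi_k\le\sum_n9n^{-2}b_{k,n}^{-3}\le C\varepsilon_k. \tag{18}$$

Put $n_0=ps/(4MK)$. Call a batch *exceptional* if some channel has no success, has level below $n_0$, or has $\phi_k>1$. Each probing slot gives a success on $k$ with probability at least $p/(MK)$. By a Chernoff bound, the first two cases have probability at most $e^{-n_0/2}$ for each channel.

For $n\ge n_0$, we have $b_{k,n}=O^*(\varepsilon^{1/8})\le1/4$. By (17), $\phi_k>1$ then requires $|Z_n^+|\ge1/4$. The fourth moment bound shows that a batch is exceptional with probability $O^*(n_0^{-2})=O^*(\varepsilon^{5/3})$.

In any other batch, $\chi_k:=(\phi_k-4\varepsilon_k)^+$ is at most $1$. At level $n$, it also satisfies
$$\chi_k\le\xi_n:=2(b_{k,n}-\varepsilon_k)+2(|Z_n^+|-\varepsilon_k)^+.$$
By (16), $\mathbb E\xi_n\le4\varepsilon_k^{-1/2}n^{-3/4}$ for $n\le\varepsilon_k^{-2}$, and $\mathbb E\xi_n\le18n^{-2}\varepsilon_k^{-3}$ for larger $n$.

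The batches of the window that start at level $n$ contain at most $n+L$ successes on $k$ in total. Summing over the non-exceptional batches of the window gives
$$\mathbb E\sum_{\text{batches}}\chi_k\cdot(\text{successes on }k)\le\sum_{n\ge n_0}(n+L)\,\mathbb E\xi_n\le\frac C{\varepsilon_k}+O^*(L\varepsilon^{1/8})\le\frac{C'}{\varepsilon_k}. \tag{19}$$
The last step uses $L\varepsilon^{1/8}\le2\varepsilon^{-15/16}$.

*Step 2: One batch.* Condition on the past. Let $\nu_m$ be the largest rate of any channel of $\mathcal K_m$ during the batch, attained by channel $k^*(m)$. Both are deterministic. Let $r$ be the excess AoI of the batch relative to $\nu$.

Let $v_m$ be the variation, as measured in Assumption 1, within the current window of length $\bar w_m$ frames. Windows are nested, so $\mu_k^+-\mu_k^-\le v_m$ for all $k\in\mathcal K_m$. In a non-exceptional batch,
$$\big(\hat\nu_m/\mu^-_{k(m)}-1\big)^+\le\phi_{k(m)}+\frac{2v_m}p,\qquad(\nu_m/\hat\nu_m-1)^+\le\psi_{k^*(m)}+\frac{v_m}p.$$
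The second inequality uses $\hat\nu_m\ge U_{k^*(m)}$. Apply Lemma 2(a) to the $\hat\nu$-rule, and use Lemma 2(c) to compare $g(\hat\nu)$ with $g(\nu)$. This yields
$$r\le AL\sum_m\Big(4\varepsilon\bar w_m+\psi_{k^*(m)}+\frac{3v_m}p+\chi_{k(m)}\Big)+O^*(|h|).$$

By Lemma 2(b), at most $r/(2AL)$ sources have $H_m>3AL$. Their terms $AL\chi_{k(m)}$ sum to at most $r/2$. Every other source has $\mathbb ES_m\ge L/(6A)-1\ge L/(7A)$ by (9). Moving $r/2$ to the left gives
$$r\le2AL\sum_m\Big(4\varepsilon\bar w_m+\psi_{k^*(m)}+\frac{3v_m}p\Big)+14A^2\sum_m\chi_{k(m)}\mathbb ES_m+O^*(|h|). \tag{20}$$
In an exceptional batch, Lemma 2(a) gives $r=O^*(L+|h|)$.

*Step 3: Summation.* By Lemma 2(b), the oracle's expected total age in a batch is at least $(L-A)g(\nu)$. Each complete batch therefore contributes at most $\mathbb Er$ to the regret.

By Lemma 2(d), the probing slots, the terms $O^*(|h|)$, the exceptional batches and a final incomplete batch contribute
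$$O^*\big(sT/\tau+T/L+\varepsilon^{5/3}T+L\big)=O^*(\varepsilon^{17/16}T)\le\varepsilon T .$$

It remains to sum the main terms of (20). For each source,
$$\sum_{\text{batches}}\frac{Lv_m}p\le\frac{\bar w_m\tau V_T}p\le2\bar w_m\varepsilon T.$$
By (10) and (18), the first term of (20) contributes at most $CA\varepsilon T\sum_m\bar w_m\le2CAM\Gamma\varepsilon T$.

Channel $k$ has at most $2T/(w_k\tau)$ windows. By (10) and (19), the second term contributes at most
$$CA^2\sum_k\frac{T}{w_k^2\tau\varepsilon}\le CA^2p\,\Gamma\varepsilon T=50\,CAM\Gamma\varepsilon T .$$
Adding these bounds completes the proof. ∎

## V. EXAMPLES

We evaluate the bounds on several access graphs, taking $p\le1/2$. All implied constants in this section are absolute.

*Decoupled systems.* For $M\ge1$ and $K\ge2$, the complete graph is regular and has $\kappa=K$. The minimax regret is $\Theta(M^2p^{-5/3}(KV_T)^{1/3}T^{2/3})$.

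*Coupled systems.* A perfect matching has $\kappa=M$. Theorem 2 gives regret $O(M^{7/3}p^{-5/3}V_T^{1/3}T^{2/3})$. Both systems of [5] thus have $\kappa=K$, which is why neither reveals the role of the graph.

*Rings.* Let $M=K\ge3$, and let source $m$ use channels $m$ and $m+1$ modulo $K$. This graph is regular and has $\kappa=K$. Two channels per source already give the same order of regret as access to all channels.

*Clusters.* Suppose that cluster $i$ has $M_i$ sources sharing $K_i\ge2$ channels of their own. The bounds are tight, with
$$\kappa^{1/3}=\sum_i(M_i/M)^{2/3}K_i^{1/3}.$$
For instance, let $M-1$ sources share two channels, and let the last source have $M^2$ private channels. Then $K=M^2+2$ but $\kappa<12$. A bound in terms of $K$ overstates the regret by a factor of order $M^{2/3}$.

## VI. CONCLUSION

Under drifting channels, the access graph affects AoI regret through the effective number of channels $\kappa$. Balanced Restart UCB attains the corresponding upper bound on every graph. When each source has a choice of channels, no policy improves on it by more than a factor $O(\log^{4/3}(2d))$, or by more than a constant on regular graphs.

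Three limitations remain. First, Algorithm 1 uses an exact MDP solution, and we make no claim of computational efficiency. Second, we do not know whether the logarithmic gap for irregular graphs can be closed. Third, Theorem 1 does not cover sources with a single channel. Some restriction of this kind is necessary, since for $K=1$ the Max-Age rule has zero regret [7, Prop. 1]. For the fully coupled system, we prove only the upper bound.

## REFERENCES

[1] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Transactions on Networking*, vol. 26, no. 6, pp. 2637–2650, 2018.

[2] S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, "Regret of age-of-information bandits," *IEEE Transactions on Communications*, vol. 70, no. 1, pp. 87–100, 2021.

[3] E. U. Atay, I. Kadota, and E. Modiano, "Aging wireless bandits: Regret analysis and order-optimal learning algorithm," in *Proc. WiOpt*, 2021.

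[4] Z. Song, T. Yang, X. Wu, H. Feng, and B. Hu, "Regret of age-of-information bandits in nonstationary wireless networks," *IEEE Wireless Communications Letters*, vol. 11, no. 11, pp. 2415–2419, 2022.

[5] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret of age of information bandits for single and multiple sources under non-stationary channels," conference version of [7].

[6] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[7] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[8] J. Baek and V. F. Farias, "Fair exploration via axiomatic bargaining," arXiv:2106.02553, 2021.

[9] M. Blanchard and V. Goyal, "Collaborative min-max regret in grouped multi-armed bandits," arXiv:2506.10313, 2025.

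[10] L. I. Sennott, *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, no. 2, pp. 186–196, 1980.

[12] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM Journal on Computing*, vol. 38, no. 4, pp. 1464–1483, 2008.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[14] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *Journal of Machine Learning Research*, vol. 11, pp. 1563–1600, 2010.

[15] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.
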